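# Second order analysis for semilinear elliptic control problems with arbitrary compact control sets: almost every target, in dimension at least three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a tracking problem for a monotone semilinear elliptic system on a bounded $C^2$ domain of dimension $n\ge3$. The control has finitely many components. It takes values in uniformly bounded compact sets that depend measurably on the point, and its cost is bounded and lower semicontinuous on these sets. Neither the sets nor the control cost need be convex or smooth, and no Tikhonov term is required. We prove that the following holds for all targets outside a Haar null subset of $L^s(\Omega)$, where $2\le s<\infty$ and $s>n/2$, or of $C(\bar\Omega)$. The problem has exactly one solution, without relaxation. Pontryagin's principle has finitely many solutions, and a second order condition without gap selects the local minima among them. These minima have quadratic growth, the optimal state is Fréchet differentiable with respect to the target, and the value has a second order expansion.

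**Key-words:** Optimal control, elliptic systems, nonconvex control constraints, second order optimality conditions, sensitivity analysis, Legendre forms, Haar null sets, metric entropy.

**AMS subject classifications:** 49K20, 49K40, 49J20, 35J61, 60G42.

## 1 Introduction

The theory of Bonnans [4] for the control of a semilinear elliptic equation has two parts: a characterization of quadratic growth, and a second order expansion of the value with respect to the target. Both use a quadratic control cost and a polyhedric feasible set. For vector valued controls subject to smooth convex inequalities, [4] recovers the first part by adding a curvature term, but obtains only an upper estimate in the second. This raises the question of how much structure the control set really needs.

We show that in dimension $n\ge3$ compactness is enough, once a null set of targets is discarded. The control sets $K(x)\subset\mathbb R^\ell$ are only assumed to be compact, uniformly bounded and measurable in $x$. They may be finite sets, nonsmooth convex bodies or Cantor sets, and $\ell$ may exceed $n$. The control cost is bounded and lower semicontinuous on $K(x)$, and may vanish. For a given target such a problem may have no solution. Our main result, Theorem 4.1, states that for almost every target it has a unique solution and finitely many extremals, and that both parts of the second order theory hold. Only the target is perturbed, and only by continuous functions. Dimensions $n\le2$ are not covered.

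Several extensions of [4] are known. Strong minima are treated in [2], second derivatives of convex integral functionals in [11], and bang-bang controls, under a hypothesis on the level sets of the adjoint state, in [7]. The closest results are those of [10, 20]. These papers give abstract conditions without gap, and compute the curvature term for scalar controls when the adjoint state crosses the switching values transversally. Quantitative tests at a given stationary point, for box constraints, appear in [13]. In this literature, the behaviour of the unknown adjoint state and the sufficient condition are hypotheses. Here they are conclusions.

Our result may also be compared with other generic statements. The existence theorems [1, 12] perturb the cost of the control and give no second order information. Generic properties of conjugate points are studied in [6] for smooth problems governed by ordinary differential equations. Wang's recent extension of Alexandrov's theorem [21] gives our value function a second order Gâteaux expansion on a dense set, but it does not provide an optimal control. For general convex functions on a Hilbert space, both the almost everywhere and the Fréchet versions of that theorem fail [5, 21].

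We use two ideas from probability. Averaging along an irregular function can regularize a nonsmooth nonlinearity [8, 14], and martingales with spatially independent increments can be estimated uniformly over families of small entropy [18]. Neither applies directly. Our perturbation of the adjoint state is of class $C^2$, and for $\ell>n$ the distribution of the values of the adjoint state has no density. Moreover, the rest of the adjoint state is an unknown function of the perturbation. The main new step, Lemma 4.2, uses the optimality system itself to show that this unknown part has small entropy once the coarse scales of the perturbation are fixed.

Section 2 introduces regular extremals and their second order conditions. Section 3 contains the sensitivity analysis. Section 4 proves that the hypotheses of these two sections hold for almost every target.

## 2 The control problem and its extremals

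The following assumptions hold throughout. The set $\Omega\subset\mathbb R^n$, $n\ge3$, is a bounded domain with $C^2$ boundary. We fix $\ell\ge1$ and $s\in[2,\infty)$ with $s>n/2$. The mapping $\phi:\mathbb R^\ell\to\mathbb R^\ell$ is monotone and of class $C^2$, with $\phi(0)=0$. The function $h:\Omega\times\mathbb R^\ell\to\mathbb R\cup\{+\infty\}$ is a normal integrand [17, Chapter 14]. The sets $K(x):=\{v;\ h(x,v)<\infty\}$ are nonempty, and
$$\sup\{|v|+|h(x,v)|;\ x\in\Omega,\ v\in K(x)\}<\infty .$$
The cost used in [4] corresponds to $h(x,v)=\frac N2|v|^2$ on $K(x)$.

Controls, states and targets take values in $\mathbb R^\ell$. We write $\|\cdot\|_q$ for the norm of $L^q=L^q(\Omega)$ and $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2$. With $d(x):=\operatorname{dist}(x,\partial\Omega)$, we set $\|v\|_{1,d}:=\int_\Omega d\,|v|$. The letter $C$ denotes constants that may change from line to line.

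The *state* $y_u$ is the solution of
$$-\Delta y+\phi(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .$$
Let $\mathcal U$ be the set of measurable selections of $K$. The *optimal control problem* is
$$(P_\tau)\qquad \operatorname*{Min}_{u\in\mathcal U}\ J_\tau(u):=\tfrac12\|y_u-\tau\|_2^2+\int_\Omega h(x,u(x))\,dx ,$$
and its infimum is $\operatorname{val}(\tau)$. A *local solution* is a local minimizer for the $L^1$ distance.

The *relaxed problem* is obtained by replacing $h$ with its convex envelope $h^{**}$ in $v$. Its cost is denoted $\hat J_\tau$. Its feasible set $\hat{\mathcal U}$ consists of the measurable selections of $\operatorname{conv}K$, and is compact and metrizable for the weak topology of $L^2$.

We collect some standard facts. Let $S:=(-\Delta)^{-1}$, with Dirichlet conditions. The inequality $-\frac12\Delta|y|^2\le u\cdot y$ gives the a priori bound $\|y\|_\infty\le C\|u\|_\infty$. Hence $y_u$ exists, by the Leray–Schauder theorem, and is unique, by monotonicity. The states of relaxed controls are bounded in $W^{2,q}$ for all $q<\infty$, and $u\mapsto y_u$ is continuous from $\hat{\mathcal U}$ to $C(\bar\Omega)$.

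If $b$ is a bounded matrix field with nonnegative symmetric part, then $-\Delta+b$ is an isomorphism from $W^{2,q}\cap W^{1,q}_0$ onto $L^q$ for $2\le q<\infty$. Its inverse is bounded in terms of $\|b\|_\infty$. Applying this to the equation satisfied by $y_u-y_{u'}-S(u-u')$, we get
$$\|y_u-y_{u'}\|_s\le C\|S(u-u')\|_s,\qquad u,u'\in\hat{\mathcal U}. \tag{2.1}$$

For $\tau\in L^s$, the *adjoint state* $p\in W^{2,s}\subset C(\bar\Omega)$ solves
$$-\Delta p+\phi'(y_u)^\top p=\tau-y_u\ \text{ in }\Omega,\qquad p=0\ \text{ on }\partial\Omega. \tag{2.2}$$
Its sign is opposite to the one in [4]. The *Hamiltonian*
$$H(x,p):=\max_v\{p\cdot v-h(x,v)\}$$
is convex and uniformly Lipschitz in $p$. Every maximizer belongs to $\partial H(x,p)$ and satisfies $h=h^{**}$, and maximizers can be selected measurably. We call $u\in\hat{\mathcal U}$ an *extremal* for $\tau$ if $u(x)\in\partial H(x,p(x))$ a.e.

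**Lemma 2.1** *Let $\tau\in L^s$. The relaxed problem has a solution. Its solutions, and the local solutions of $(P_\tau)$, are extremals. The set $\mathcal Z$ of pairs $(\tau,u)$ such that $u$ is an extremal for $\tau$ is closed in $L^s\times\hat{\mathcal U}$.*

**Proof.** Existence follows from compactness and lower semicontinuity. Let $u$ be a local solution, $v\in\mathcal U$ and $\theta>0$ small. Replace $u$ by $v$ on sets whose indicator functions converge weakly to $\theta$. In the limit,
$$\tfrac12\|y_{u+\theta(v-u)}-\tau\|_2^2+\theta\int_\Omega\big(h(x,v)-h(x,u)\big)\ge\tfrac12\|y_u-\tau\|_2^2 .$$
Letting $\theta\downarrow0$ gives $\int(p\cdot v-h(x,v))\le\int(p\cdot u-h(x,u))$. Taking for $v$ a pointwise maximizer shows that $u$ is an extremal. For a relaxed solution, the same inequality with $h^{**}$ follows from convexity. Finally, $(\tau,u)\mapsto p$ is continuous into $C(\bar\Omega)$, so the subgradient inequality passes to the limit in integrated form. ■

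We need a decomposition of $\Omega$. Set $\rho_k:=2^{-k}$ for $k\ge0$. Let $\mathcal D_k$ be the set of half-open dyadic cubes $Q$ of side $\rho_Q=\rho_k$ whose closed concentric triple lies in $\Omega$, and let $\mathcal D:=\bigcup_k\mathcal D_k$. Dyadic subcubes of members of $\mathcal D$ belong to $\mathcal D$. The maximal cubes of $\bigcup_{k\ge j}\mathcal D_k$ form a partition of $\Omega$. Let $\mathcal W_{jk}$ denote those of side $\rho_k$.

Put $D:=\operatorname{diam}\Omega$ and $w_j:=\min(1,d/\rho_j)$. For $k>j$, the cubes of $\mathcal W_{jk}$ lie within $C\rho_k$ of $\partial\Omega$. Therefore, for all $k\ge j$,
$$\begin{gathered}w_j\le C\rho_k/\rho_j\ \text{ on the cubes of }\mathcal W_{jk},\\ \text{a ball of radius }D\rho_j\text{ meets at most }C(\rho_j/\rho_k)^{n-1}\text{ of these cubes.}\end{gathered}\tag{2.3}$$
The kernel $G$ of $S$ is symmetric and satisfies $0\le G(x,x')\le C|x-x'|^{2-n}\min(1,d(x)/|x-x'|)$, see [15]. Write $G=\sum_{j\ge0}G_j$, where $G_j$ is the restriction of $G$ to $\{D\rho_{j+1}<|x-x'|\le D\rho_j\}$. Then
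$$0\le G_j(x,x')\le C\rho_j^{2-n}\min\big(w_j(x),w_j(x')\big). \tag{2.4}$$

From now on $a:=5/2$. The next property takes the place of polyhedricity.

**Definition 2.1** *An extremal with adjoint state $p$ is* regular *if there is $L>0$ such that, for every $Q\in\mathcal D$, the averaged Hamiltonian*
$$H_Q(c):=\int_QH(x,p(x)+c)\,dx,\qquad c\in\mathbb R^\ell,$$
*is of class $C^2$ on $\{|c|<1\}$ and satisfies $|H_Q''|\le L\rho_Q^{n-a}$ there.*

**Lemma 2.2** *A regular extremal $u$ belongs to $\mathcal U$, and $J_\tau(u)=\hat J_\tau(u)$.*

**Proof.** Since $H_Q$ is differentiable at $0$, the right and left partial derivatives of $H(x,\cdot)$ at $p(x)$ have the same integral over $Q$. They are ordered, so they agree a.e. Thus $\partial H(x,p(x))=\{u(x)\}$ a.e., and $u(x)$ is the maximizer in the definition of $H$. ■

### 2.1 The curvature term

Let $\bar u$ be a regular extremal for $\tau$, with state $\bar y$ and adjoint state $\bar p$. Define bounded operators on $L^2$ by
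$$T:=(-\Delta+\phi'(\bar y))^{-1},\qquad B:=I+\sum_{i=1}^\ell\bar p_i\,\phi_i''(\bar y).$$
The operator $B$ is self-adjoint. For $q\in L^1$ and $g\in L^2$, set
$$\Psi(q):=\int_\Omega\big(H(x,\bar p+q)-H(x,\bar p)-\bar u\cdot q\big)\,dx,\qquad \Phi(g):=\Psi(T^*g).$$
These functions are convex, continuous and nonnegative.

**Proposition 2.1** *There is a compact, self-adjoint, nonnegative operator $A$ on $L^2$ such that*
$$\Phi(g)=\tfrac12\langle Ag,g\rangle+o(\|g\|_2^2),\qquad \sup_{z\in\partial\Phi(g)}\|z-Ag\|_2=o(\|g\|_2). \tag{2.5}$$
*Moreover, $\Phi(g)\le C\|g\|_2^2$ and $\Psi(q)\le C\|q/d\|_\infty^2$ for all $g$ and $q$.*

**Proof.** Step 1. Set $\Psi_t(q):=t^{-2}\Psi(tq)$ and $[q]:=\sup_{t\ne0}\Psi_t(q)^{1/2}$. The function $[\cdot]$ is absolutely homogeneous, and $\{[q]\le1\}$ is convex and closed in $L^1$. Hence $[\cdot]$ is subadditive, also along series that converge in $L^1$. Since $\Psi_t$ is convex and $0\le\Psi_t\le[\cdot]^2$,
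$$|\Psi_t(q)-\Psi_t(q')|\le4m\,[q-q']\qquad\text{if }[q],[q']\le m. \tag{2.6}$$

We have $\Psi(c1_Q)\le C|c|^2\rho_Q^{n-a}$ for $Q\in\mathcal D$. This follows from regularity if $|c|<1$, and from the Lipschitz continuity of $H$ otherwise. Let $(e_i)$ be the canonical basis of $\mathbb R^\ell$. The ball of radius $m$ lies in the convex hull of the points $\pm\sqrt\ell\,me_i$. So, if $q$ vanishes outside a disjoint family of cubes of $\mathcal D$, convexity gives
$$[q]^2\le C\sum_Q\rho_Q^{n-a}\sup_Q|q|^2 . \tag{2.7}$$
With the cubes of $\bigcup_k\mathcal W_{0k}$, (2.3) yields $\Psi(q)\le C\|q/d\|_\infty^2\sum_k\rho_k^{3-a}$. This is the last assertion.

Step 2. Let $\|g\|_2\le1$. Let $q_{jk}(x)$ equal $\int G_j(x,x')g(x')\,dx'$ on the cubes of $\mathcal W_{jk}$, and $0$ elsewhere. Then $Sg=\sum_{k\ge j\ge0}q_{jk}$ in $L^1$. For $Q\in\mathcal W_{jk}$, (2.3), (2.4) and the Cauchy–Schwarz inequality give
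$$\sup_Q|q_{jk}|^2\le C\rho_j^{4-n}(\rho_k/\rho_j)^2\int_{\{\operatorname{dist}(\cdot,Q)\le D\rho_j\}}|g|^2 .$$
We sum over $Q$, using (2.7) and the second line of (2.3), and find
$$[q_{jk}]^2\le C\rho_j\,\rho_k^{3-a}.$$
Thus $\sum[q_{jk}]$ converges uniformly in $g$, and $[Sg]\le C$.

For fixed $j$, the mapping $x\mapsto G_j(x,\cdot)$ is continuous from $\Omega$ to $L^2$, by dominated convergence. So $q_{jk}$ is approximated, uniformly in $x$ and $g$, by its values at the centres of a fine dyadic subdivision of $\mathcal W_{jk}$. By (2.7), this is also an approximation for $[\cdot]$.

Since $T^*g=S(g-\phi'(\bar y)^\top T^*g)$, we conclude that $[T^*g]\le C\|g\|_2$. We also conclude that for each $\varepsilon>0$ there are finitely many disjoint cubes $Q\in\mathcal D$ and bounded linear mappings $c_Q:L^2\to\mathbb R^\ell$ with
$$\Big[T^*g-\sum_Qc_Q(g)1_Q\Big]\le\varepsilon\|g\|_2 .$$

Step 3. As $t\to0$, uniformly on the unit ball of $L^2$,
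$$\Psi_t\Big(\sum_Qc_Q(g)1_Q\Big)\to\tfrac12\sum_Qc_Q(g)\cdot H_Q''(0)\,c_Q(g).$$
By (2.6), $\Psi_t(T^*g)$ converges uniformly on this ball, and its limit is a uniform limit of nonnegative quadratic forms of finite rank. This gives $A$ and the first relation of (2.5).

Let $z\in\partial\Phi(g)$ and $\lambda\in(0,1)$. The subgradient inequality at the points $g+\lambda\|g\|_2e$, with $\|e\|_2=1$, gives
$$\|z-Ag\|_2\le\big(\lambda\|A\|+o(1)/\lambda\big)\|g\|_2 .$$
As $\lambda$ is arbitrary, the second relation follows. ■

### 2.2 Conditions for optimality and quadratic growth

For $u\in\hat{\mathcal U}$, set $z_u:=T(u-\bar u)$ and
$$E(u):=\int_\Omega\big(h^{**}(x,u)-h^{**}(x,\bar u)-\bar p\cdot(u-\bar u)\big)\,dx\ge0 .$$
Young's inequality reads
$$\langle q,u-\bar u\rangle\le E(u)+\Psi(q),\qquad\text{with equality if }u\in\partial H(\cdot,\bar p+q)\text{ a.e.} \tag{2.8}$$
In particular, $u\in\partial H(\cdot,\bar p+T^*g)$ a.e. implies $z_u\in\partial\Phi(g)$. Take $q=tT^*z_u$ in (2.8), then $q=t\,d\,(u-\bar u)/|u-\bar u|$, and optimize in $t$. Proposition 2.1 gives
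$$\|z_u\|_2^2+\|u-\bar u\|_{1,d}^2\le CE(u). \tag{2.9}$$

Let $R:=\phi(y_u)-\phi(\bar y)-\phi'(\bar y)(y_u-\bar y)$. Then $y_u-\bar y=z_u-TR$, and by (2.2)
$$\hat J_\tau(u)-J_\tau(\bar u)=E(u)+\tfrac12\|y_u-\bar y\|_2^2+\langle\bar p,R\rangle .$$
Hence, as $\|y_u-\bar y\|_\infty\to0$,
$$\begin{gathered}\|y_u-\bar y-z_u\|_2=o(\|z_u\|_2),\\ \hat J_\tau(u)-J_\tau(\bar u)=E(u)+\tfrac12\langle Bz_u,z_u\rangle+o(\|z_u\|_2^2).\end{gathered} \tag{2.10}$$

**Lemma 2.3** *(i) Let $t_j\downarrow0$ and $E(u_j)/t_j^2\to m<\infty$. Then a subsequence of $z_{u_j}/t_j$ converges strongly in $L^2$ to $A^{1/2}\zeta$, for some $\zeta$ with $\frac12\|\zeta\|_2^2\le m$.*

*(ii) Let $\zeta$ be in the range of $A^{1/2}$. There are $u_t\in\mathcal U$, with $h=h^{**}$ along $u_t$, such that as $t\downarrow0$*
$$\|u_t-\bar u\|_1\to0,\qquad z_{u_t}/t\to A^{1/2}\zeta,\qquad E(u_t)/t^2\to\tfrac12\|\zeta\|_2^2 .$$

**Proof.** (i) By (2.9), we may assume that $z_j:=z_{u_j}/t_j$ converges weakly to some $z$. By (2.8) and (2.5),
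$$\langle g,z_j\rangle\le m+\tfrac12\langle Ag,g\rangle+o(1),$$
uniformly for $g$ in bounded sets. Fixing $g$, passing to the limit and scaling, we get $|\langle g,z\rangle|\le\sqrt{2m}\,\|A^{1/2}g\|_2$. By the Riesz theorem, $z=A^{1/2}\zeta$ with $\|\zeta\|_2^2\le2m$. Now take $g=\lambda(z_j-z)$. As $A$ is compact, $\lambda\limsup\|z_j-z\|_2^2\le m$ for every $\lambda>0$.

(ii) Write $\zeta=A^{1/2}g$, and let $u_t$ be a pointwise maximizer for $H(x,\bar p+tT^*g)$. Then $z_{u_t}\in\partial\Phi(tg)$ and $E(u_t)=\langle tg,z_{u_t}\rangle-\Phi(tg)$. The last two limits follow from (2.5). The first follows from (2.9), since controls are uniformly bounded. ■

The *second variation* at $\bar u$ is
$$\Lambda(\zeta):=\|\zeta\|_2^2+\langle BA^{1/2}\zeta,A^{1/2}\zeta\rangle,\qquad\zeta\in L^2 .$$
It is a compact perturbation of the squared norm, hence a Legendre form, even when the control has no cost. We say that $\bar u$ is *nondegenerate* if $I+A^{1/2}BA^{1/2}$ is invertible. Equivalently, $I+AB$ is invertible.

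**Theorem 2.1** *Let $\bar u$ be a regular extremal. If it is a local solution of $(P_\tau)$, then $\Lambda\ge0$. Moreover, the following are equivalent:*

*(i) $\Lambda(\zeta)>0$ for all $\zeta\ne0$.*

*(ii) There are $\alpha,\varepsilon>0$ such that $\hat J_\tau(u)\ge J_\tau(\bar u)+\alpha E(u)$ for all $u\in\hat{\mathcal U}$ with $\|y_u-\bar y\|_\infty\le\varepsilon$.*

*(iii) There are $\alpha,\varepsilon>0$ such that, for all $u\in\mathcal U$ with $\|y_u-\bar y\|_\infty\le\varepsilon$,*
$$J_\tau(u)\ge J_\tau(\bar u)+\alpha\big(\|y_u-\bar y\|_2^2+\|u-\bar u\|_{1,d}^2\big). \tag{2.11}$$

**Proof.** Insert the controls of Lemma 2.3(ii) into (2.10). On the range of $A^{1/2}$, we get $\Lambda\ge0$ at a local solution, and $\Lambda(\zeta)\ge2\alpha\|A^{1/2}\zeta\|_2^2$ under (iii). These inequalities extend to $L^2$, by continuity and because adding an orthogonal component in $\ker A$ only increases $\Lambda$. Since $\Lambda(\zeta)=\|\zeta\|_2^2$ on $\ker A$, (iii) implies (i). By (2.9) and (2.10), (ii) implies (iii).

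Suppose that (ii) fails. There are $u_j\ne\bar u$ with $y_{u_j}\to\bar y$ uniformly and $\hat J_\tau(u_j)-J_\tau(\bar u)<E(u_j)/j$. By (2.9) and (2.10), $t_j:=E(u_j)^{1/2}$ is positive and tends to $0$. Lemma 2.3(i) and (2.10) give $\zeta$ with
$$\tfrac12\|\zeta\|_2^2\le1,\qquad 1+\tfrac12\langle BA^{1/2}\zeta,A^{1/2}\zeta\rangle\le0 .$$
Then $\zeta\ne0$ and $\Lambda(\zeta)\le0$, so (i) fails. ■

**Remark.** The additive set function $Q\mapsto H_Q''(0)$ defines a nonnegative matrix valued measure $\mathcal M$ on $\Omega$. By (2.6) and (2.7), $\Psi_t(q)\to\frac12\int q\cdot d\mathcal M\,q$ for continuous $q$ with compact support. For a scalar control with bounds, $N>0$ and strict complementarity, $\mathcal M$ is $N^{-1}dx$ on the inactive set, and (i) is the condition of [4]. For $K=[-1,1]$ without control cost, and $\bar p\in C^1$ vanishing transversally, $\mathcal M$ has density $2/|\nabla\bar p|$ on the surface $\{\bar p=0\}$. This is the conjugate of the curvature term of [10].

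## 3 Sensitivity with respect to the target

We keep the notation of Section 2. For $\eta\in L^2$, consider the subproblem
$$(SP_\eta)\qquad\operatorname*{Min}_{\zeta\in L^2}\ \tfrac12\Lambda(\zeta)-\langle\eta,A^{1/2}\zeta\rangle .$$
Under condition (i) of Theorem 2.1, $\Lambda$ is coercive, so $(SP_\eta)$ has a unique solution $\zeta_\eta$. It lies in the range of $A^{1/2}$, since $\zeta_\eta=A^{1/2}(\eta-BA^{1/2}\zeta_\eta)$. Define the compact operator
$$Z:=A^{1/2}(I+A^{1/2}BA^{1/2})^{-1}A^{1/2}=(I+AB)^{-1}A .$$
Then $A^{1/2}\zeta_\eta=Z\eta$, and the value of $(SP_\eta)$ is $-\frac12\langle Z\eta,\eta\rangle$.

**Theorem 3.1** *Assume that $\bar u$ is the only solution of the relaxed problem, that it is regular, and that $\Lambda(\zeta)>0$ for $\zeta\neq0$. Then, as $\|\eta\|_2\to0$,*
$$\operatorname{val}(\tau+\eta)=\operatorname{val}(\tau)+\langle\tau-\bar y,\eta\rangle+\tfrac12\langle(I-Z)\eta,\eta\rangle+o(\|\eta\|_2^2). \tag{3.1}$$
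*If $u_\eta\in\hat{\mathcal U}$ satisfies $\hat J_{\tau+\eta}(u_\eta)\le\operatorname{val}(\tau+\eta)+o(\|\eta\|_2^2)$, in particular if it solves $(P_{\tau+\eta})$ or its relaxation, then*
$$\|y_{u_\eta}-\bar y-Z\eta\|_2=o(\|\eta\|_2),\qquad\|u_\eta-\bar u\|_{1,d}=O(\|\eta\|_2). \tag{3.2}$$

**Proof.** By Lemma 2.2, $\bar u$ solves $(P_\tau)$. Let $\eta_j=t_jg_j$ with $t_j\downarrow0$ and $\|g_j\|_2=1$, and set $u_j:=u_{\eta_j}$. It suffices to prove the assertions along a subsequence, so we assume that $g_j$ converges weakly to some $g$. Put
$$v_j:=t_j^{-2}\big(\operatorname{val}(\tau+\eta_j)-J_{\tau+\eta_j}(\bar u)\big)\le0 .$$
For every $u\in\hat{\mathcal U}$,
$$\hat J_{\tau+\eta}(u)-J_{\tau+\eta}(\bar u)=\hat J_\tau(u)-J_\tau(\bar u)-\langle\eta,y_u-\bar y\rangle. \tag{3.3}$$
Lemma 2.3(ii) with $\zeta=\zeta_g$, together with (2.10), gives $\limsup v_j\le-\frac12\langle Zg,g\rangle$.

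The sequence $(u_j)$ is minimizing for $\hat J_\tau$. By uniqueness, $y_{u_j}\to\bar y$ uniformly. Theorem 2.1(ii), (3.3), (2.9) and (2.10) give $\alpha E(u_j)\le Ct_jE(u_j)^{1/2}+o(t_j^2)$. Thus $E(u_j)=O(t_j^2)$, and the second relation of (3.2) follows from (2.9).

By Lemma 2.3(i) and (2.10), along a subsequence, $(y_{u_j}-\bar y)/t_j\to A^{1/2}\zeta$ strongly and
$$\liminf v_j\ge\tfrac12\Lambda(\zeta)-\langle g,A^{1/2}\zeta\rangle .$$
Comparing the two bounds, we find $\zeta=\zeta_g$ and $v_j\to-\frac12\langle Zg,g\rangle$. Since $Zg_j\to Zg$ strongly, the remaining assertions follow. ■

We also need to linearize the optimality system at extremals that are not minima.

**Lemma 3.1** *Let $\bar u$ be a regular extremal for $\tau$, and let $y$ be the state of an extremal $u$ for $\tau+\eta$. As $\|y-\bar y\|_2+\|\eta\|_s\to0$,*
$$\|(I+AB)(y-\bar y)-A\eta\|_2=o(\|y-\bar y\|_2+\|\eta\|_2).$$

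**Proof.** States lie in a compact subset of $C(\bar\Omega)$, so $y\to\bar y$ uniformly. Hence the adjoint state $p$ of $u$ tends uniformly to $\bar p$. By (2.2), $p-\bar p=T^*g$, where
$$g=\eta-(y-\bar y)-(\phi'(y)-\phi'(\bar y))^\top p=\eta-B(y-\bar y)+o(\|y-\bar y\|_2)\quad\text{in }L^2.$$
Since $u$ is an extremal, $z_u\in\partial\Phi(g)$. We conclude with (2.5) and (2.10). ■

## 4 Removing the hypotheses: almost every target

We first define the measure to which "almost every" refers. Set
$$\kappa:=\frac1{200s},\qquad\varepsilon_k:=\rho_k^{2+\kappa}.$$
Fix $\chi\in C_c^\infty((-1,2)^n)$ equal to $1$ on $[0,1]^n$. Let $\chi_Q$ be its translated and rescaled copy equal to $1$ on $Q$. Let $\xi=(\xi_Q)_{Q\in\mathcal D}$ be independent random vectors with a common smooth density supported in the unit ball of $\mathbb R^\ell$. We regard $\xi$ as a point of the compact product of these closed balls. Define
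$$X_k:=\varepsilon_k\sum_{Q\in\mathcal D_k}\xi_Q\chi_Q,\qquad X:=\sum_{k\ge0}X_k=X_{<k}+X_{\ge k}.$$
The series converges in $C^2(\bar\Omega)$, uniformly in $\xi$. Also $X=0$ on $\partial\Omega$, and $\|X_{\ge k}\|_\infty\le C_0\varepsilon_k$.

Let $(f_m)_{m\ge1}$ be linearly independent elements of the unit ball of $C(\bar\Omega)$ whose span is dense in $L^2$. Let $(\beta_m)$ be uniform on $[-1,1]$, independent of each other and of $\xi$. The random continuous function
$$\tau_*:=-\Delta X+\sum_m2^{-m}\beta_mf_m$$
does not depend on $\phi$ or $h$.

**Theorem 4.1** *Under the assumptions of Section 2, in particular $n\ge3$, there is a universally measurable set $\mathcal N\subset L^s$ such that*
$$\mathbb P(\tau_0+\tau_*\in\mathcal N)=0\qquad\text{for every }\tau_0\in L^s,$$
*and such that the following holds for every $\tau\in L^s\setminus\mathcal N$.*

*(i) There are finitely many extremals. Each of them belongs to $\mathcal U$, and is regular and nondegenerate.*

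*(ii) The local solutions of $(P_\tau)$ are exactly the extremals with $\Lambda\ge0$. Each of them satisfies the quadratic growth condition (2.11).*

*(iii) Problem $(P_\tau)$ has exactly one solution. It is also the only relaxed solution, and (3.1) and (3.2) hold.*

Thus $\mathcal N$ is Haar null [9] in $L^s$, and its trace on $C(\bar\Omega)$ is Haar null in $C(\bar\Omega)$. In particular, the good targets are dense in both spaces. The main part of the proof is the following statement.

**Theorem 4.2** *Let $\tau_0\in L^s$. Almost surely, every extremal for $\tau_0-\Delta X$ is regular.*

### 4.1 Regularity of all extremals

Fix $\tau_0$. In this subsection, constants and the threshold meant by "$k$ large" depend on the data and on $\tau_0$. They do not depend on $\xi$, $k$, or the number $L$ introduced below.

If $u$ is an extremal for $\tau_0-\Delta X$, its adjoint state is
$$p=X+r,\qquad r=S\big(\tau_0-y_u-\phi'(y_u)^\top p\big). \tag{4.1}$$
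We call $r$ the *remainder*. The functions $y_u$, $p$ and $r$ are uniformly bounded.

Let $\mathcal E_k=\mathcal E_k(\xi)$ be the set of pairs $(\xi',u)$ such that $\xi'_Q=\xi_Q$ whenever $\rho_Q>\rho_k$, and $u$ is an extremal for $\tau_0-\Delta X(\xi')$. The set $\mathcal E_k$ depends only on the coefficients of level less than $k$, and $\mathcal E_{k+1}\subset\mathcal E_k$.

We average the Hamiltonian over the levels not yet fixed, and measure the oscillation of its subgradients:
$$H_k(x,z):=\mathbb E\,H(x,z+X_{\ge k}(x)),\qquad\omega(x,z,t):=\operatorname{diam}\bigcup_{|c|\le t}\partial H(x,z+c).$$
Note that $\omega\le C$. Primes on $H_k$ denote derivatives in $z$.

**Lemma 4.1** *If $x$ lies in a cube of $\mathcal D_k$, then $H_k(x,\cdot)$ is smooth and*
$$|H_k''(x,z)|+\varepsilon_k|H_k'''(x,z)|\le C\varepsilon_k^{-1}\omega(x,z,C_0\varepsilon_k). \tag{4.2}$$
*There is $C_1$ such that, for all $x\in\Omega$ and $t\ge\varepsilon_k$,*
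$$t\,\omega(x,z,t)\le2\sum_{i=1}^\ell\big(H_k(x,z+C_1te_i)+H_k(x,z-C_1te_i)-2H_k(x,z)\big). \tag{4.3}$$

**Proof.** For $x\in Q\in\mathcal D_k$, the vector $X_{\ge k}(x)$ is the sum of $\varepsilon_k\xi_Q$ and an independent vector. So $H_k'$ is an average of mollifications of $\nabla H(x,\cdot)$ at scale $\varepsilon_k$. Subtracting an element of $\partial H(x,z)$ and differentiating the mollifier gives (4.2).

Let $\Sigma$ be the sum of the second differences of $H(x,\cdot)$ at $z$ with increments $2\sqrt\ell\,te_i$. Subtract from $H(x,\cdot)$ a supporting affine function at $z$. By convexity, the result lies between $0$ and $\Sigma$ on the ball of centre $z$ and radius $2t$. Its subgradients on the ball of radius $t$ therefore have norm at most $\Sigma/t$. Hence $t\,\omega(x,z,t)\le2\Sigma$. Apply this to the ball of centre $z+X_{\ge k}(x)$ and radius $(1+C_0)t$, which contains the ball of centre $z$ and radius $t$. Taking expectations gives (4.3). ■

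For $Q\in\mathcal D$ with $\rho_Q\ge\rho_k$, and a bounded measurable function $f$, set
$$M_k(Q,f):=\int_QH_k''(x,f(x))\,dx .$$
By (4.2),
$$|M_k(Q,f)|\le C\rho_Q^n/\varepsilon_k. \tag{4.4}$$
We say that property $\mathcal P_k(L)$ holds if
$$|M_k(Q,X_{<k}+r+c)|\le L\rho_Q^{n-a}$$
for all these cubes, all remainders $r$ of elements of $\mathcal E_k$, and all $c\in\mathbb R^\ell$ with $|c|\le1+1/k$. This property depends only on the levels less than $k$.

We always take $1\le L\le\varepsilon_k^{-2}$, and we put
$$\Theta:=(L\varepsilon_k)^{1/a}/\rho_k .$$
Then
$$\rho_k^{-1/10}\le\Theta\le\rho_k^{-2},\qquad\text{and hence}\qquad\Theta^{-1/(4s)}\le\rho_k^{5\kappa}. \tag{4.5}$$

Assume $\mathcal P_k(L)$, and let $r$ be the remainder of an element of $\mathcal E_k$. For all $Q\in\mathcal D$ and $t\ge\varepsilon_k$ we have
$$\int_Q\omega(x,X_{<k}+r+c,t)\,dx\le CLt\rho_Q^{n-a}\quad\text{if }c=0\text{ or }|c|+C_1t\le1+1/k. \tag{4.6}$$
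Indeed, if $\rho_Q<\rho_k$ or $C_1t\ge1$, then $\rho_Q^a\le Ct$ and the bound $\omega\le C$ suffices. In the remaining case, integrate (4.3) over $Q$ and bound the second differences by means of $\mathcal P_k(L)$.

The proof is an induction on $k$. Property $\mathcal P_k$ implies that few remainders are still possible (Lemma 4.2). A concentration inequality at level $k$ can then be applied to all of them, and gives $\mathcal P_{k+1}$ (Lemma 4.3). By the *size* of a subset of $\mathcal E_k$ we mean the diameter of its set of remainders in the uniform norm.

**Lemma 4.2** *If $k$ is large and $\mathcal P_k(L)$ holds, then $\mathcal E_k$ is the union of at most $\exp(Ck\rho_k^{15\kappa}\Theta^n)$ sets of size at most $\rho_k^\kappa\varepsilon_k$.*

**Proof.** We show that a subset $\mathcal C$ of size at most $\delta$, with $\delta\ge\varepsilon_k$, splits into $\exp(Ck\rho_k^{15\kappa}\Theta^n)$ sets of size at most $\rho_k^\kappa\delta$. Since $\mathcal E_k$ has size at most $C$, a number of such splittings depending only on $\kappa$ then proves the lemma.

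Step 1. Take two elements of $\mathcal C$, with controls $u$ and $u'$, and let $r$ be the remainder of the first. Both adjoint states lie within $C\delta$ of $X_{<k}+r$. Hence $v:=u-u'$ satisfies $|v|\le\omega(\cdot,X_{<k}+r,C\delta)$. Put $\sigma:=(L\delta)^{1/a}\ge\rho_k$. By (4.6) and the boundedness of $v$,
$$\int_Q|v|\le C\rho_Q^n\min\big(1,(\sigma/\rho_Q)^a\big),\qquad Q\in\mathcal D .$$
Since $a>2$, (2.3) gives, for every $x\in\Omega$ and $j\ge0$,
$$\int_{\Omega\cap\{|x'-x|\le D\rho_j\}}w_j|v|\,dx'\le C\rho_j^{n-2}\sum_{i\ge j}\rho_i^2\min\big(1,(\sigma/\rho_i)^a\big)\le C\rho_j^{n-2}\min(\rho_j,\sigma)^2 .$$
The case $j=0$ gives $\|v\|_{1,d}\le C\sigma^2$. By (2.4), summation over $j$ shows that $z:=Sv$ satisfies $\|z\|_\infty\le Ck\sigma^2$.

The scalar function $\psi:=S1$ is comparable to $d$, by Hopf's lemma. Integration by parts gives $\int\psi|\nabla z|^2+\frac12\int|z|^2=\int\psi\,z\cdot v$. Therefore
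$$\|z\|_\infty^2+\int_\Omega d\,|\nabla z|^2\le C(k\sigma^2)^2. \tag{4.7}$$

Step 2. Choose the integer $m$ such that $\rho_m\le\Theta^{-1+1/(4s)}<2\rho_m$. By (4.5), $m\le Ck$. Let $\Pi z$ equal the mean of $z$ on each cube of $\mathcal D_m$, and $0$ elsewhere. On these cubes $d\ge\rho_m$, and the rest of $\Omega$ has measure at most $C\rho_m$. Poincaré's inequality and (4.7) give $\|z-\Pi z\|_2^2\le C\rho_m(k\sigma^2)^2$. Interpolating with the uniform bound,
$$\|z-\Pi z\|_s\le C\rho_m^{1/s}k\sigma^2 .$$

Keep $u'$ fixed. Classify the elements of $\mathcal C$ by rounding the components of $\Pi S(u-u')$ to multiples of $\rho_mk\sigma^2$. There are at most $\exp(Ck\rho_m^{-n})$ classes. Two elements of one class satisfy $\|S(u_1-u_2)\|_s\le C\rho_m^{1/s}k\sigma^2$. By (4.1) and (2.1),
$$\|r_1-r_2\|_{W^{2,s}}\le C\big(\|y_{u_1}-y_{u_2}\|_s+\|p_1-p_2\|_\infty\big)\le C\big(\rho_m^{1/s}k\sigma^2+\delta\big).$$

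Step 3. We use the theorem of Birman and Solomyak [3]: for $s>n/2$ and $0<t\le1$, the unit ball of $W^{2,s}(\Omega)$ is covered by $\exp(Ct^{-n/2})$ sets of uniform diameter at most $t$. With $t=\rho_m^2$, each class splits into $\exp(C\rho_m^{-n})$ sets of size at most
$$C\big(k\rho_m^{2+1/s}\sigma^2/\delta+\rho_m^2\big)\,\delta .$$
Since $2/a<1$ and $\delta\ge\varepsilon_k$, we have
$$\sigma^2/\delta\le(L\varepsilon_k)^{2/a}/\varepsilon_k=\Theta^2\rho_k^{-\kappa}.$$
The choice of $m$ gives $\rho_m^{2+1/s}\le\Theta^{-2-1/(4s)}$ and $\rho_m^2\le\Theta^{-1}$. By (4.5), the size is at most $Ck\rho_k^{4\kappa}\delta$, which is less than $\rho_k^\kappa\delta$ for $k$ large. Finally, $\rho_m^{-n}\le C\Theta^{n-n/(4s)}\le C\rho_k^{15\kappa}\Theta^n$, which gives the stated number of sets. ■

**Lemma 4.3** *There are $c_2,C_2>0$ with the following property. Let $k$ be large, and fix coefficients of level less than $k$ for which $\mathcal P_k(L)$ holds. With probability at least $1-\rho_k$ in the coefficients of level $k$,*
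$$|M_{k+1}(Q,X_{<k+1}+r+c)-M_k(Q,X_{<k}+r+c)|\le C_2\rho_k^\kappa L\rho_Q^{n-a} \tag{4.8}$$
*for all remainders $r$ of $\mathcal E_k$, all $|c|\le1+1/(k+1)$ and all $Q\in\mathcal D$ with $\rho_Q\ge c_2\Theta\rho_k$. In that event, $\mathcal P_{k+1}((1+C_2\rho_k^\kappa)L)$ holds.*

**Proof.** Step 1. If $\rho_{k+1}\le\rho_Q<c_2\Theta\rho_k$, then (4.4) gives $|M_{k+1}(Q,\cdot)|\le Cc_2^aL\rho_Q^{n-a}$. Fix $c_2$ with $Cc_2^a\le1$. Since $\mathcal E_{k+1}\subset\mathcal E_k$, the last assertion then follows from (4.8). Note that $c_2\Theta\ge1$ for $k$ large.

Step 2. Fix $r$, $c$ and $Q$ as in the statement, and put $f:=X_{<k}+r+c$. For $Q'\in\mathcal D_k$ contained in $Q$, let
$$Y_{Q'}:=M_{k+1}(Q',f+X_k),\qquad b_{Q'}:=C\varepsilon_k^{-1}\int_{Q'}\omega(x,f,C\varepsilon_k)\,dx ,$$
with $C$ a sufficiently large constant. The definition of $H_k$ gives $\mathbb EY_{Q'}=M_k(Q',f)$, and (4.2) gives $|Y_{Q'}|\le b_{Q'}$. For $k$ large, (4.6) applies with $t=C\varepsilon_k$. Thus
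$$\max b_{Q'}\le C\rho_k^n/\varepsilon_k,\qquad\sum b_{Q'}\le CL\rho_Q^{n-a}. \tag{4.9}$$

The matrix $Y_{Q'}$ depends only on the coefficients of $Q'$ and of its neighbours in $\mathcal D_k$. Sorting the cubes by their position modulo $3$, we obtain $3^n$ families of independent matrices.

Hoeffding's inequality [16] states that a sum of independent real variables, bounded in absolute value by numbers $b_i$, deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/(2\sum b_i^2))$. Apply it to each entry and each family, and use (4.9). The left side of (4.8) exceeds $\rho_k^\kappa L\rho_Q^{n-a}$ with probability at most
$$C\exp\big(-C^{-1}\rho_k^{2\kappa}L\varepsilon_k\rho_Q^{n-a}\rho_k^{-n}\big)\le C\exp\big(-C^{-1}\rho_k^{2\kappa}\Theta^n\big). \tag{4.10}$$
The last inequality uses $L\varepsilon_k=(\Theta\rho_k)^a$, $\rho_Q\ge c_2\Theta\rho_k$ and $n\ge a$.

Step 3. Choose one remainder in each set given by Lemma 4.2, and a $\rho_k^\kappa\varepsilon_k$-net of the ball $\{|c|\le1+1/(k+1)\}$. These choices do not involve the coefficients of level $k$. The net and the family of cubes $Q$ have at most $e^{Ck}$ elements. The probability of a deviation as in Step 2 for at least one chosen triple $(r,c,Q)$ is therefore at most
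$$\exp\big(Ck\rho_k^{15\kappa}\Theta^n+Ck-C^{-1}\rho_k^{2\kappa}\Theta^n\big).$$
By (4.5), $\rho_k^{2\kappa}\Theta^n\ge\rho_k^{-1/4}$. So this probability is at most $\rho_k$ for $k$ large, uniformly in $L$.

An arbitrary function $r+c$ lies within $2\rho_k^\kappa\varepsilon_k$ of a chosen one. By the bound on third derivatives in (4.2), passing from one to the other changes each term of (4.8) by at most $C\rho_k^\kappa\sum b_{Q'}$. We conclude with (4.9). ■

**Proof of Theorem 4.2.** The graph of $\xi\mapsto\mathcal E_k(\xi)$ is compact, by Lemma 2.1. The suprema over $r$ and $c$ that occur in $\mathcal P_k(L)$ and (4.8) are therefore upper semicontinuous in $\xi$, and the corresponding events are Borel.

Fix a large $k_0$. By (4.4), $\mathcal P_{k_0}(L_{k_0})$ always holds with $L_{k_0}:=C/\varepsilon_{k_0}$. Set $L_{k+1}:=(1+C_2\rho_k^\kappa)L_k$. For $k_0$ large, we have $1\le L_k\le2L_{k_0}\le\varepsilon_k^{-2}$ for all $k\ge k_0$. By Lemma 4.3 and successive conditioning, with probability at least $1-2\rho_{k_0}$, both $\mathcal P_k(L_k)$ and (4.8) with $L=L_k$ hold for all $k\ge k_0$.

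In this event, let $u$ be any extremal for $\tau_0-\Delta X$, with remainder $r$. Then $(\xi,u)$ belongs to every $\mathcal E_k$. Fix $Q\in\mathcal D$. The functions
$$c\mapsto\int_QH_k(x,X_{<k}+r+c)\,dx$$
converge uniformly to $H_Q$, because $H$ is Lipschitz. For $k$ large their Hessians are $M_k(Q,X_{<k}+r+c)$, and (4.8) applies to $Q$ because $(L_k\varepsilon_k)^{1/a}\to0$. So the Hessians converge uniformly on $\{|c|\le1\}$. Hence $H_Q$ is of class $C^2$ on the open unit ball, with $|H_Q''|\le2L_{k_0}\rho_Q^{n-a}$.

All extremals are thus regular with probability at least $1-2\rho_{k_0}$, and $k_0$ is arbitrarily large. ■

### 4.2 Nondegeneracy and uniqueness

**Proof of Theorem 4.1.** Step 1. In the closed set $\mathcal Z$ of Lemma 2.1, the regular pairs form a Borel set. Indeed, $H_Q$ depends continuously on $(\tau,u)$, and the $C^2$ functions with a given Hessian bound form a Borel set of continuous functions. On this set $B$ is continuous. The compact operator $A$ is Borel, since $\langle Ag,g\rangle$ is a pointwise limit of continuous functions.

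The sets $\mathcal N_m$ defined below are projections of Borel subsets of $\mathcal Z$. They are thus analytic, hence universally measurable, and Fubini's theorem applies to them. Call a set *negligible* if, for every $\tau_0$, it contains $\tau_0+\tau_*$ with probability zero.

Let $\mathcal N_0$ be the set of targets having an extremal that is not regular. It is negligible, by Theorem 4.2 applied for fixed $(\beta_m)$.

Step 2. We adapt the Sard–Smale argument [19], using only the pointwise linearization of Lemma 3.1. Let $F_m$ be the span of $f_1,\dots,f_m$. At a regular extremal, consider the operator
$$\mathcal L_m:L^2\times F_m\to L^2,\qquad\mathcal L_m(z,\eta):=(I+AB)z-A\eta .$$
It is Fredholm of index $m$. A vector $g$ orthogonal to the ranges of all the $\mathcal L_m$ satisfies $g+BAg=0$ and $Ag=0$, hence $g=0$. These ranges increase with $m$ and have finite codimension, so $\mathcal L_m$ is onto for $m$ large.

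For $m\ge1$, let $\mathcal N_m$ be the set of targets having a regular degenerate extremal at which $\mathcal L_m$ is onto. Fix $\tau$. Let $\Sigma$ be the set of pairs $(y,\eta)\in L^2\times F_m$ such that $y$ is the state of such an extremal for $\tau+\eta$. Let $\pi(y,\eta):=\eta$. We claim that $\pi(\Sigma)$ is Lebesgue null in $F_m$.

For $\sigma\in\Sigma$, the kernel $V_\sigma$ of $\mathcal L_m$ has dimension $m$. It contains $\ker(I+AB)\times\{0\}\ne\{0\}$, so $\pi(V_\sigma)\ne F_m$. By Lemma 3.1 and the surjectivity of $\mathcal L_m$,
$$\operatorname{dist}(\sigma'-\sigma,V_\sigma)=o(\|\sigma'-\sigma\|)\qquad\text{as }\sigma'\to\sigma\text{ in }\Sigma. \tag{4.11}$$

Fix a countable dense family of $m$-dimensional subspaces $V$ of $L^2\times F_m$, with orthogonal projections $P_V$. By (4.11), each $\sigma$ admits such a $V$ and an integer $l$ for which
$$\|\sigma'-\sigma\|\le2\|P_V(\sigma'-\sigma)\|\qquad\text{if }\sigma'\in\Sigma,\ \|\sigma'-\sigma\|\le1/l .$$
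Group the points of $\Sigma$ according to $(V,l)$, and cut each group into countably many pieces of diameter at most $1/l$.

On such a piece $\Sigma'$, the projection $P_V$ has a Lipschitz inverse. Extend $\pi\circ P_V^{-1}$ to a Lipschitz mapping $f:V\to F_m$. Almost every point $P_V\sigma$ of $P_V\Sigma'$ is a point of outer density one at which $f$ is differentiable. At such a point, (4.11) shows that the range of $f'$ lies in $\pi(V_\sigma)$, so the Jacobian of $f$ vanishes. By the area formula, $\pi(\Sigma')$ is null. This proves the claim. Integrating first over $\beta_1,\dots,\beta_m$, we see that $\mathcal N_m$ is negligible.

Step 3. The function $\tau\mapsto\min\hat J_\tau-\frac12\|\tau\|_2^2$ is concave and continuous. For each relaxed solution $u$, it has $-y_u$ as a supergradient. Distinct controls have distinct states. So, if there are two relaxed solutions, this function is not differentiable at $\tau$ along some $f_m$.

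Let $\mathcal N'$ be the Borel set of targets where such a derivative fails to exist. A concave function of one variable has at most countably many points of nondifferentiability. Integrating first over $\beta_m$, for each $m$, shows that $\mathcal N'$ is negligible.

Step 4. Let $\mathcal N:=\mathcal N'\cup\bigcup_{m\ge0}\mathcal N_m$, and take $\tau\notin\mathcal N$. All extremals are regular and nondegenerate, and they belong to $\mathcal U$ by Lemma 2.2. Their states form a compact set, whose points are isolated by Lemma 3.1 with $\eta=0$. This proves (i).

At a nondegenerate extremal, $\Lambda\ge0$ implies $\Lambda(\zeta)>0$ for $\zeta\ne0$. Thus (ii) follows from Lemma 2.1 and Theorem 2.1.

The relaxed problem has a unique solution $\bar u$, which is a regular extremal. Since $\hat J_\tau\le J_\tau$, with equality at $\bar u$, it is the only solution of $(P_\tau)$. Theorem 3.1 now gives (iii). ■

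We close with two comments on the hypotheses.

Exceptional targets do exist, and they cannot always be removed by small $C^2$ perturbations vanishing on $\partial\Omega$. Take $\ell=1$, $\phi=0$, $K=\{-1,1\}$ and no control cost. If $\tau\in C^2(\bar\Omega)$ vanishes on $\partial\Omega$ and $\|\Delta\tau\|_\infty<1$, the value is $0$ and is not attained. These targets form an open subset of the space of $C^2$ functions vanishing on $\partial\Omega$.

The restriction on the dimension is essential in (4.10). One cube of side $\rho$ contributes at most $C\rho^{n-2-\kappa}$ to the averaged Hessian, and this bound tends to zero only when $n\ge3$. We do not know whether the conclusions of Theorem 4.1 hold for almost every target in the plane.

## References

[1] J. Baranger, *Existence de solutions pour des problèmes d'optimisation non convexe*. J. Math. Pures Appl. 52 (1973).

[2] T. Bayen, J.F. Bonnans and F.J. Silva, *Characterization of local quadratic growth for strong minima in the optimal control of semi-linear elliptic equations*. Trans. Amer. Math. Soc. 366 (2014).

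[3] M.Sh. Birman and M.Z. Solomyak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*. Mat. Sbornik 73 (1967).

[4] J.F. Bonnans, *Second order analysis for control constrained optimal control problems of semilinear elliptic systems*. Rapport de Recherche INRIA 3014, 1996; Appl. Math. Optim. 38 (1998).

[5] J.M. Borwein and D. Noll, *Second order differentiability of convex functions in Banach spaces*. Trans. Amer. Math. Soc. 342 (1994).

[6] A. Bressan, M. Mazzola and K.T. Nguyen, *Generic uniqueness and conjugate points for optimal control problems*. arXiv:2501.10572.

[7] E. Casas, D. Wachsmuth and G. Wachsmuth, *Sufficient second-order conditions for bang-bang control problems*. SIAM J. Control Optim. 55 (2017).

[8] R. Catellier and M. Gubinelli, *Averaging along irregular curves and regularisation of ODEs*. Stochastic Process. Appl. 126 (2016).

[9] J.P.R. Christensen, *On sets of Haar measure zero in abelian Polish groups*. Israel J. Math. 13 (1972).

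[10] C. Christof and G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*. SIAM J. Optim. 28 (2018).

[11] C.N. Do, *Generalized second-order derivatives of convex functions in reflexive Banach spaces*. Trans. Amer. Math. Soc. 334 (1992).

[12] A. Domínguez Corella and G. Wachsmuth, *Stability and genericity of bang-bang controls in affine problems*. arXiv:2307.05418.

[13] F. Fuica and N. Jork, *On quantitative sufficient second-order optimality conditions for elliptic optimal control problems*. arXiv:2608.14525.

[14] L. Galeati and M. Gubinelli, *Noiseless regularisation by noise*. arXiv:2003.14264.

[15] M. Grüter and K.-O. Widman, *The Green function for uniformly elliptic equations*. Manuscripta Math. 37 (1982).

[16] W. Hoeffding, *Probability inequalities for sums of bounded random variables*. J. Amer. Statist. Assoc. 58 (1963).

[17] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*. Springer, Berlin, 1998.

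[18] P. Shmerkin and V. Suomala, *Spatially independent martingales, intersections, and applications*. Mem. Amer. Math. Soc. 251 (2018).

[19] S. Smale, *An infinite dimensional version of Sard's theorem*. Amer. J. Math. 87 (1965).

[20] D. Wachsmuth and G. Wachsmuth, *Second-order conditions for non-uniformly convex integrands: quadratic growth in $L^1$*. J. Nonsmooth Anal. Optim. 3 (2022).

[21] Z. Wang, *Second-order differentiability of convex functions in infinite dimensions*. arXiv:2612.00623.
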